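# How often does extended Kalman filter fictitious play change its mind?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time scale of the extended Kalman filter variant of fictitious play is determined for the covariance schedule of Smyrnakis and Veres. Against an opponent who randomises between two actions, and from every initial estimate, the predicted action almost surely changes only $(2+o(1))\log^* t$ times in $t$ rounds. Here $\log^*$ is the inverse of the tower function, and on this scale the changes follow a renewal process with uniform increments. With more actions, a confident filter runs through the actions in a fixed order instead of moving to the one it observes. As a result, in the $m\times m$ pure coordination game the time to the first positive reward can be a tower of exponentials of height of order $m^2$, and the rescaled height converges in law to a Brownian exit time. In the $3\times3$ game with Gaussian initial estimates, every iterated logarithm of this time has infinite mean.

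**Keywords:** Fictitious play; Extended Kalman filters; Coordination games; Rate of convergence; Renewal processes

## 1. Introduction

When a team of robots agrees on a joint action by repeated negotiation, every round costs time and energy. The speed of the learning rule therefore matters as much as its eventual convergence. Fictitious play [1] is a standard rule for such tasks, and its beliefs converge to equilibrium in games with a common reward [2]. Since it adapts slowly, Smyrnakis and Leslie [3] replaced its empirical frequencies by a filter, and Smyrnakis [4] took this to be an extended Kalman filter (EKF). Smyrnakis and Veres [5] proposed a particular schedule for the EKF: a randomly perturbed process covariance, and observation covariance $I/t$ in round $t$. They argued that the resulting process converges in potential games, and reported fast coordination in simulations.

We ask how often a player using this schedule changes its prediction. The schedule suggests an ever more responsive player, because observations are treated as ever more accurate. The opposite is true. A filter holding log-odds $D$ has a gain of order $t^2e^{-D}$, so it barely reacts until $t\approx e^{D/3}$. Its successive corrections then grow according to $U\mapsto Ue^U$, and the last one overshoots. The filter changes its prediction and is left far more confident than before.

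We find the law of this overshoot and deduce three results.

- Against a mixed strategy on two actions, the prediction almost surely changes $(2+o(1))\log^*t$ times in $t$ rounds (Theorem 1).
- Against a constant opponent, a confident filter with high probability first tries every action that it ranked above the correct one (Theorem 2).
- In the pure coordination game, two such filters can chase each other for a number of rounds that is a tower of height of order $m^2$ (Theorem 3).

The closest earlier results are lower bounds for other learning rules. Classical fictitious play can need exponentially many rounds in potential games [6, 7]. Anagnostides et al. [8] proved a bound $2^{\Omega(m\log m)}$ for follow-the-regularised-leader in $m\times m$ potential games, and a bound for fictitious play that is doubly exponential in the number of players. These results use specially constructed rewards. Our bound exceeds every tower of fixed height, comes with an exact limit law, and holds when the reward matrix is the identity.

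Slow escape from a saturated softmax is known for policy gradient methods [9, 10]. The EKF has been related to natural gradient descent [11] and analysed for static logistic regression [12]. The overshoot law appears to be new. Two tools in its proof are classical: the Abel function of a map with a parabolic fixed point [13], and the distortion and density point argument of one-dimensional dynamics [14].

Section 2 defines the game and Section 3 the learning process. Section 4 contains the results and Section 5 discusses their scope. The two longer proofs are given in the appendices.

## 2. Game theoretical definitions

In the *pure coordination game* $\Gamma_m$, two players each choose an action from $\{1,\dots,m\}$. Both receive reward 1 if the actions agree and 0 otherwise. This is a potential game whose pure Nash equilibria are the agreeing pairs. The games $\Gamma_2$ and $\Gamma_3$ are the symmetric test games of [5].

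The best response to a belief about the opponent is the action that the belief makes most probable. Ties are broken by a fixed rule. The *coordination time* $T_c$ is the first round in which the two actions agree.

We write $\log^*t$ for the number of times the natural logarithm must be applied to $t$ to obtain a value at most 1. Thus $\log^*t=k$ means that $t$ lies between towers of $e$'s of heights $k-1$ and $k$.

## 3. The learning process

### 3.1. The filter

Let $x_t\in\mathbb R^m$ be a player's estimate of the opponent's propensities before round $t$, divided by the temperature $\tau$. Let $P_t$ be the predicted covariance divided by $\tau^2$. The belief and its Jacobian are
$$\sigma_t[j]=\frac{e^{x_t[j]}}{\sum_i e^{x_t[i]}},\qquad H_t=\operatorname{diag}(\sigma_t)-\sigma_t\sigma_t^{\top}.$$
The player best responds to $\sigma_t$ and observes the opponent's action $y_t$. With observation covariance $I/t$ and $G_t=(I+tH_tP_tH_t)^{-1}$, the EKF equations are
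$$
\begin{aligned}
x_{t+1}&=x_t+tP_tH_tG_t\,(e_{y_t}-\sigma_t),\\
P_{t+1}&=P_t-tP_tH_tG_tH_tP_t+q_{t+1}I,
\end{aligned}\tag{1}
$$
where $e_j$ is the $j$th unit vector. We take $P_1=P_0+q_1I$ with $P_0$ fixed and positive semidefinite.

In [5], $q_t=(\tilde\xi+\epsilon_t)/\tau^2$, where $\tilde\xi>0$ is constant and $\epsilon_t$ is a small Gaussian perturbation. This perturbation must be truncated for $q_tI$ to be a covariance. We assume that the $q_t$ are independent across rounds and players, independent of the initial estimates, and have a common density supported in some interval $[q_-,q_+]\subset(0,\infty)$. The interval may be arbitrarily short.

Unless stated otherwise, constants $c,C>0$ depend only on this density, on a bound for $\|P_0\|$, and on the number $\rho$ below. They do not depend on $m$. Note that $\|G_t\|\le1$ and $0\preceq P_t\preceq CtI$.

### 3.2. Locked states

Rank the actions so that $x_t^{(1)}\ge\dots\ge x_t^{(m)}$. The action of rank 1 is the *favourite*, and $d_t=x_t^{(1)}-x_t^{(2)}$ is the *depth*. A *switch* occurs at time $t$ if the favourites at times $t-1$ and $t$ differ.

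The filter is *locked* at time $t$, with depth $D=d_t$, if
$$D\ge\max(D_*,100\log t),\qquad x_t^{(1)}-x_t^{(m)}\le3D,\qquad x_t^{(j)}-x_t^{(j+1)}\ge2j\quad(2\le j<m).$$
Here $D_*$ is a large constant. For $m=2$ only the first condition is a restriction.

Fix $\rho\in(0,1/4]$. A sequence of observations *contests* action $a$ from time $s$ if there is an action $b\ne a$ such that, for every $t\ge s$, we have $y_t\in\{a,b\}$ and $b$ occupies at least a fraction $\rho$ of the rounds in $[t,t+\log^2t]$.

For $m=2$, a *mixing opponent* chooses its actions independently across rounds and independently of the filter, giving each action probability at least $2\rho$ in every round. Any fixed, fully mixed strategy is an example for suitable $\rho$. By Hoeffding's inequality and the Borel–Cantelli lemma, its play almost surely contests both actions from some time on.

### 3.3. A smooth version of $\log^*$

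**Lemma 1.** *Let $F(U)=Ue^U$. There is an increasing $C^1$ function $A:(0,\infty)\to\mathbb R$ with $A(F(U))=A(U)+1$ such that, with $B(U)=UA'(U)$:*

1. *$B(U)=1/U+O(1)$ on $(0,\infty)$;*
2. *$B(U)\le C/(\log U\,\log\log U)$ for large $U$;*
3. *$A(U)=\log^*U+O(1)$ for $U\ge1$.*

*Proof.* Put $A_0(U)=-1/U+\frac12\log U$ and $\gamma=A_0\circ F-A_0-1$. Both $\gamma(U)$ and $U\gamma'(U)$ are $O(U^2)$ near 0. The inverse iterates $U_n=F^{-n}(U)$ decrease to 0, satisfy $0<d\log U_n/d\log U\le1$, and satisfy $1/U_n\ge1/U+n/2$ when $U\le1$. Hence
$$A(U)=A_0(U)-\sum_{n\ge1}\gamma(U_n)$$
is $C^1$, solves the functional equation, and satisfies (1) on $(0,1]$.

Differentiation gives $B(F(U))=B(U)/(1+U)$. So $B$ is positive everywhere and bounded on $[1,\infty)$. Using this identity twice gives (2). Finally, $e^U\le F(U)\le\frac12e^{2U}$ for $U\ge1$. Thus $F^n(1)$ lies between the $n$-fold exponentials of 1 and of 2, which gives (3). ∎

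We call $A(D)$ the *level* of depth $D$. Put $\delta(D)=C_*/\log\log D$, where $C_*$ is a large constant chosen before $D_*$. By Lemma 1(3), $\delta(D)\le Ce^{-A(D)}$.

## 4. The main results

The first proposition describes one *epoch*, the passage from a locked state to the next switch.

**Proposition 1.** *Let the filter be locked at time $s$ with depth $D$ and ranking $(1,2,\dots,m)$. Put $s_0=\lceil e^{D/4}\rceil$.*

*(a) Whatever is observed, there is no switch in $(s,s_0]$.*

*(b) Condition on the history up to time $s_0$, and let the observations from then on be a fixed sequence contesting action 1. There are a stopping time $T\in[ce^{D/3},Ce^{D/3}]$ and a uniform variable $\theta$ on $[0,1]$, determined by the history before $T$ and an independent randomisation, with the following properties.*

- *For $s\le t<T$ we have $\sigma_t[1]\ge1-e^{-D/3}$.*
- *If $\theta\ge\delta(D)$, the filter is locked at time $T$ with ranking $(2,\dots,m,1)$ and a depth $D'$ satisfying*
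$$|A(D')-A(D)-\theta|\le\delta(D).$$

*Proof.* See Appendix A. ∎

We say that the epoch *fails* if $\theta<\delta(D)$. By Lemma 1(3), it ends at a time satisfying
$$\log^*T=A(D)+O(1).\tag{2}$$

The new favourite is the former runner-up, even if that action was never observed. Equation (A.1) below shows that the runner-up can gain more propensity than the observed action. Hence the ordering of increments asserted in [5, Proposition 1] does not hold in general for $m\ge3$.

With two actions, locking needs no special initial condition.

**Proposition 2.** *Let $m=2$ and let the opponent be mixing. From every initial estimate, the filter is almost surely locked at arbitrarily large times.*

*Proof.* See Appendix B. ∎

The errors in Proposition 1 are summable over successive epochs.

**Proposition 3.** *Apply Proposition 1 to successive epochs of a filter, stopping no later than the first failure. Let $D_1=D,D_2,\dots$ be the depths of the epochs that are begun. Then $\mathbb E\sum_k\delta(D_k)\le Ce^{-A(D)}$. With probability at least $1-Ce^{-A(D)}$, no epoch fails and all these depths satisfy*
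$$|A(D_k)-A(D)-(\theta_1+\dots+\theta_{k-1})|\le1.$$

*Proof.* Let $Y_k=e^{-A(D_k)}$ if epoch $k$ is begun, and $Y_k=0$ otherwise. Each $\theta_k$ is uniform given the past, so
$$\mathbb EY_{k+1}\le e^{\delta(D_*)}(1-e^{-1})\,\mathbb EY_k\le\tfrac23\,\mathbb EY_k.$$
Since $\delta(D_k)\le CY_k$, the first claim follows. Epoch $k$ fails with conditional probability $\delta(D_k)$. A union bound and Markov's inequality give the second claim. ∎

We can now answer the question in the title.

**Theorem 1.** *Let $m=2$, let the opponent be mixing, and let the initial estimate be arbitrary. Almost surely there are infinitely many switches, at times $T_1<T_2<\cdots$, and $\min_j\sigma_t[j]\to0$. On an extension of the probability space there are independent uniform variables $\theta_k$ on $[0,1]$ such that*
$$\sup_k\,|\log^*T_k-(\theta_1+\dots+\theta_k)|<\infty\quad\text{almost surely.}$$
*In particular, the number $\nu(t)$ of switches up to time $t$ satisfies*
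$$\frac{\nu(t)}{\log^*t}\to2\quad\text{almost surely},\qquad\frac{\nu(t)-2\log^*t}{\sqrt{\log^*t}}\Rightarrow N(0,2/3).$$

*Proof.* Condition on the opponent's actions. Wait for a locked time so late that they contest both actions from then on, and that the bound $Ce^{-A(D)}$ in Proposition 3 is below $1/2$. Such a time exists by Proposition 2, because $D\ge100\log t$. Apply Proposition 1 repeatedly. After a failure, wait for the next locked time and start again.

Each attempt lasts forever with conditional probability at least $1/2$, so almost surely one of them does. Along that attempt $\sum_k\delta(D_k)<\infty$ almost surely, and $\min_j\sigma_t[j]\to0$ by Proposition 1.

List the uniform variables of all attempts in order. Each is uniform given its predecessors, so they are independent. Only finitely many of them, and finitely many switches, precede the last attempt. The uniform bound therefore follows from (2). The two limits are the strong law and central limit theorem for a renewal process whose increments have mean $1/2$ and variance $1/12$. ∎

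With more actions, even a constant opponent is learned slowly.

**Theorem 2.** *Let the filter be locked at time 1 with depth $D$, and let the opponent always play the action of initial rank $k\ge2$. With probability at least $1-Ce^{-A(D)}$, the first $k$ favourites are the actions of initial ranks $1,\dots,k$, in that order, and the time $T$ at which the correct action becomes the favourite satisfies*
$$|\log^*T-\log^*D-(\theta_1+\dots+\theta_{k-2})|\le C,$$
*where the $\theta_i$ are independent and uniform on $[0,1]$.*

*Proof.* The constant sequence contests each of the first $k-1$ favourites. Apply Proposition 3 to these epochs and use (2) for the last of them. ∎

Theorem 2 gives towers of height about $m/2$. Two players who are learning about each other can be much slower.

**Theorem 3.** *Let both players use EKF fictitious play in $\Gamma_m$.*

*(a) Let $m$ be even. Give Player 1 the initial estimate $(m^2,-2^2,-3^2,\dots,-m^2)$. Give Player 2 the vector $(3m^2,-2^2,-3^2,\dots,-m^2)$, shifted cyclically by $m/2$ places. Then, as $m\to\infty$,*
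$$\frac{\log^*T_c}{m^2}\Rightarrow\frac3{16}\,\mathcal T,$$
*where $\mathcal T$ is the exit time of standard Brownian motion from $(-1,1)$.*

*(b) Fix $m\ge3$, and draw the pair of initial estimates from a law of full support, such as independent Gaussians. There is $c>0$, which may depend on $m$ and this law, such that*
$$\mathbb P(k\le\log^*T_c<\infty)\ge c^k\qquad(k\ge1).$$
*Consequently $\mathbb E[f(T_c);\,T_c<\infty]=\infty$ for every finite iterate $f$ of $t\mapsto\log(1+t)$.*

*Proof.* We first show that Proposition 1 applies to interacting players. Suppose that at time $s$ the favourites differ, that the two current epochs began in locked states with depths $D\le\tilde D/2$, and that $s\le e^{D/4}$.

By Proposition 1(a), the deeper player keeps its action until time $e^{\tilde D/4}\ge Ce^{D/3}$. The other player therefore sees a constant contesting action for the rest of its epoch, and Proposition 1(b) applies. If this epoch does not fail, it ends at a time $T\le\min(e^{\tilde D/4},e^{D'/100})$. Then the players coordinate, or the same hypotheses hold at time $T$, or $\tilde D/2<D'<2\tilde D$. We call the last case a *collision*. By Lemma 1(2), it has conditional probability at most $C\delta(D)$.

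Thus, until coordination, failure or collision, the player with the lower level switches next. Its ranking rotates by one place, and its level rises by a fresh uniform variable, up to an error $\delta(D)$. The past determines which player receives each variable. The two players' sequences $(\theta^1_k)$ and $(\theta^2_k)$, continued by fresh variables after stopping, are therefore independent sequences of independent uniform variables.

(a) For large $m$, both filters start locked, with depths $m^2+4$ and $3m^2+4$. By Proposition 3, with probability $1-o(1)$ there is no failure or collision, and the level of Player $i$'s $k$th epoch is within 2 of
$$A(m^2)+\theta^i_1+\dots+\theta^i_{k-1}.$$
Continue the levels after $T_c$ by adding the fresh variables. Let $\nu_i(z)$ count the levels of Player $i$ that are at most $A(m^2)+z$.

The players move round the same cycle of $m$ actions, in the same direction, starting $m/2$ apart. They coordinate at the first $z$ for which $|\nu_1(z)-\nu_2(z)|=m/2$. By (2), this $z$ equals $\log^*T_c+O(\log^*m)$.

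By the functional central limit theorem for renewal processes [15], the processes $(\nu_i(m^2z)-2m^2z)/m$ converge to independent Brownian motions of variance $2/3$ per unit time. The bounded displacement of the levels does not affect this limit. The difference has variance $4/3$ per unit time, and the exit time from an interval is almost surely a continuous functional of a Brownian path. The exit time of the difference from $(-\frac12,\frac12)$ has the law of $\frac14\cdot\frac34\,\mathcal T$.

(b) Fix a large $\alpha$. With positive probability both filters start locked, Player 1 with ranking $(2,\dots,m,1)$ and level within $0.05$ of $\alpha$, and Player 2 with ranking $(1,\dots,m)$ and level within $0.05$ of $\alpha+0.4$.

Require the level created by the $i$th switch, counting both players, to lie within $0.05$ of $\alpha+0.4(i+1)$. Each requirement places an increment in an interval of length $0.1$ inside $[0.7,0.9]$, so it has conditional probability at least $1/20$. While the requirements hold, Lemma 1(2) excludes collisions, and the players switch alternately. Player 1's lead on the cycle alternates between 1 and 2. Since $m\ge3$, the players do not coordinate.

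After an odd number $n$ of such switches the lead is 2, and Player 2's level is lower by at least $0.3$. With probability bounded below, Player 2's next increment lies in $[0.1,0.2]$ and its following epoch does not fail. Player 2 then switches twice in a row, and the players coordinate. By (2),
$$\mathbb P(0.4n-C\le\log^*T_c<\infty)\ge c\,20^{-n}.$$
This proves the tail bound. The last assertion follows because any fixed iterated logarithm of a tower of height $k$ grows faster than exponentially in $k$. ∎

## 5. Conclusions

Once the filter is locked, the natural clock of EKF fictitious play with observation covariance $I/t$ is $\log^*t$. A player's level rises by an asymptotically uniform amount at each switch, whatever the temperature and the size of the random perturbation. This gives the constant 2 in Theorem 1 and the towers in Theorems 2 and 3.

The results concern the recursion (1) in exact arithmetic. The threshold $D_*$ in our proofs is large, so they do not conflict with good performance in the short simulations of [5]. Locking has been proved to be certain only for two actions and a mixing opponent. For $m\ge3$ we used locked initial states, which have positive probability under any law of full support. It remains open whether every initial state eventually locks against a fully mixed opponent when $m\ge3$.

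## Appendix A. Proof of Proposition 1

Put $S=e^{D/3}$, so that $s\le S^{0.03}$ and $s_0=\lceil S^{3/4}\rceil$. All estimates are for large $D$. Let
$$W_t=q_1+\dots+q_t,\qquad N_t=tW_t\asymp t^2,\qquad E_t=P_t-W_tI.$$
In this appendix $d=x[1]-x[2]$.

While $x_t$ is within distance 1 of $x_s$, the gap conditions give $\|H_t\|\le\operatorname{tr}H_t\le2(1-\sigma_t[1])\le Ce^{-D}$. By (1), each round then moves $x$ by at most $Ct^2e^{-D}$. The total movement up to time $2s_0$ is at most $Ce^{-D/4}$. This proves (a).

### A.1. One round

Let $b$ be the contesting action. For $j\ge2$ put $\omega_j=2$ if $j=b$, and $\omega_j=1$ otherwise. Define
$$u=\omega_2N_te^{-d},\qquad\beta_j=\frac{\omega_j}{\omega_2}e^{x[j]-x[2]}\quad(j\ge3),\qquad\kappa=\sum_{j\ge3}\beta_j,$$
$$g=e_2-e_1+\sum_{j\ge3}\beta_j(e_j-e_1).$$

Suppose that $s_0\le t\le2S^2$ and that $\kappa\le1/10$ and $u\le S^{0.01}$ have held since time $s$. Then $\|H_t\|$ and $\|e_1-\sigma_t\|$ are $O(e^{-d})=O(u/t^2)$. In particular $\sigma_t[1]\ge1-1/S$. Equation (1) gives
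$$\|G_t-I\|\le Cu^2/t^2,\qquad\|E_{t+1}-E_t\|\le Cu^2/t.$$
The second bound also holds before $s_0$. As $\|E_s\|\le Cs$, it follows that $\|E_t\|\le CS^{0.03}$.

From $H_te_j=\sigma_t[j](e_j-\sigma_t)$ we obtain
$$H_t(e_b-\sigma_t)=\sum_{j\ge2}\omega_je^{x[j]-x[1]}(e_j-e_1)+O(e^{-2d}).$$
Therefore
$$x_{t+1}-x_t=\begin{cases}ug+O(uS^{0.03}/t)&\text{if }y_t=b,\\ O(u^2/t^2)&\text{if }y_t=1.\end{cases}\tag{A.1}$$

### A.2. Reduction to a scalar recursion

Define
$$f(\xi)=(1-\xi)\prod_{j\ge3}(1-\xi\beta_j),\qquad\psi=\int_0^1f(\xi)\,d\xi,\qquad\Phi=\frac{\psi e^d}{\omega_2},\qquad U=\frac{N_t}{\Phi}=\frac u\psi.$$
For $\kappa\le1/10$ we have $0.45\le\psi\le0.5$. Along the ray $x+\lambda g$, $\lambda\ge0$, the depth is $d-(2+\kappa)\lambda$ and $\beta_j$ becomes $\beta_je^{-(1-\beta_j)\lambda}$. Moreover,
$$(2+\kappa)\psi+\sum_j\beta_j(1-\beta_j)\frac{\partial\psi}{\partial\beta_j}=-\int_0^1\big[(1-\xi)f(\xi)\big]'\,d\xi=1.$$
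Hence the derivative of $\log\Phi$ along the ray is $-1/\psi$ at $\lambda=0$. Its second derivative is $O(\kappa)$ for all $\lambda\ge0$, since the first two partial derivatives of $\psi$ are bounded by 1. Also, $\log\Phi$ is Lipschitz near the ray, with an absolute constant.

Let $t_1<t_2<\cdots$ be the rounds from $s_0$ on in which $b$ is observed. A subscript $k$ denotes the value at time $t_k$. By the proof of (a), $\kappa_1\le1/20$, $\Phi_1\asymp S^3$ and $U_1\asymp S^{-3/2}$. Put $\mu_k=S^{0.03}/t_k$, and let $K$ be the first index with $U_K>\sqrt D$.

Consider $k<K$ with $t_k\le S^2$. Round $t_k$ lowers $d$ by at most $3u_k\le2\sqrt D$. By (A.1), the $O(D^2)$ rounds strictly between $t_k$ and $t_{k+1}$ move $x$ by a total of $O(D^2u_k^2e^{4\sqrt D}/t_k^2)=O(\mu_ku_k)$. Thus
$$x_{t_{k+1}}-x_{t_k}=u_kg_k+O(\mu_ku_k),$$
and consequently
$$u_k\le d_k-d_{k+1}\le3u_k,\qquad\beta_{j,k+1}\le\beta_{j,k}e^{-u_k/2},\tag{A.2}$$
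$$\log\Phi_{k+1}=\log\Phi_k-U_k+O(\kappa_kU_k^2+\mu_kU_k).\tag{A.3}$$

By induction, $\kappa\le1/10$ and $u\le e^{3\sqrt D}\le S^{0.01}$ hold up to time $\min(t_K,S^2)$, which justifies the use of (A.1). We show below that $t_K\le CS$, so the cap $S^2$ is never reached. Since $d$ stays positive, (A.2) also gives
$$\sum_{k<K}U_k\le CD,\qquad\kappa_k\le e^{-(d_1-d_k)/6}.\tag{A.4}$$

### A.3. The length of the epoch

Let $M=S^{3/4}$, and let $k_0$ be the first index with $U_{k_0}\ge1/M$. For $k<k_0$, (A.3) reads $\Phi_{k+1}=\Phi_k-(1+o(1))N_k$. Since the observations contest action 1, $\sum_{t_k\le t}N_k\asymp t^3$ for $t\ge2s_0$.

Positivity of $\Phi$ forces $t_{k_0}\le CS$. Then $\Phi_{k_0}\le MN_{k_0}\le CS^{11/4}$, which forces $t_{k_0}\ge cS$. Also $U_{k_0}=(1+o(1))/M$. The depth has fallen by at least $\frac14\log S-C$, so
$$\kappa_k\le CS^{-1/24},\qquad\mu_k\le CS^{-0.97}\qquad(k_0\le k\le K).\tag{A.5}$$

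For $k_0\le k<K$, (A.3) now gives $U_{k+1}\ge U_ke^{U_k/2}$. So $1/U_k$ falls by at least a constant per step until $U_k\ge1$, and after that $U_k$ grows at least geometrically. Hence $K-k_0\le CM$.

For $k_0\le k\le k_0+CM$ we have $t_k-t_{k_0}=O(M)$, and therefore
$$r_k:=N_k/N_{k_0}\in[1,1+CS^{-1/4}].$$
In particular $T:=t_K+1\asymp S$.

### A.4. The overshoot is uniform on the scale $A$

Put $\tilde U_k=U_k/r_k=N_{k_0}/\Phi_k$. For $k_0\le k<K$, (A.3) gives $\tilde U_{k+1}=F(\tilde U_k)e^{\zeta_k}$, where
$$\zeta_k=\tilde U_k\big(r_k-1+O(\kappa_kU_k+\mu_k)\big),\qquad|\zeta_k|\le\tilde U_k.$$
On $[\tilde U_k,\tilde U_ke^{2\tilde U_k}]$, Lemma 1(1) gives $B=1/\tilde U_k+O(1)$. By the mean value theorem,
$$A(\tilde U_{k+1})-A(\tilde U_k)=r_k+O\big((r_k-1)U_k+(\kappa_kU_k+\mu_k)(1+U_k)\big).$$
Define $\Sigma_n=A(U_{k_0})+\sum_{k_0\le k<n}r_k$. Summing, and using (A.4), (A.5) and $A(U_K)=A(\tilde U_K)+O(S^{-1/4})$, we obtain
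$$A(U_K)=\Sigma_K+O(S^{-1/25}).\tag{A.6}$$

Condition on the history up to the stopping time $t_{k_0}$. Let $n$ be the first index with $\mathbb E\Sigma_n\ge0$. Since $A(U_{k_0})\sim-M$, we have $n-k_0\sim M$ and $0\le\mathbb E\Sigma_n\le2$.

The variable $\Sigma_n$ is an affine function of $O(M)$ independent variables $q_i$, $i>t_{k_0}$, with coefficients
$$c_i=\frac1{N_{k_0}}\sum_{k<n,\ t_k\ge i}t_k\le CS^{-1/4}.$$
For $i\le t_{k_0}+M/3$ we also have $c_i\ge cS^{-1/4}$.

The upper bound gives $\operatorname{Var}\Sigma_n\le CS^{1/4}$. By Chebyshev's inequality, $|\Sigma_n|\le S^{3/16}$ except with probability $CS^{-1/8}$. Now $|\Sigma_K|\le D$ by (A.6), and every $r_k\ge1$. So on this event $|K-n|\le2S^{3/16}$, and
$$\Sigma_K=\Sigma_n+(K-n)+O(S^{-1/16}).\tag{A.7}$$

The characteristic function of $q_i$ has modulus at most $e^{-c\xi^2}$ for small $\xi$. The lower bound on the coefficients therefore gives
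$$|\mathbb Ee^{2\pi\mathrm ih\Sigma_n}|\le e^{-cS^{1/4}}\qquad(1\le h\le S^{1/8}).$$
The Erdős–Turán inequality [16] states that, for every real random variable $X$, arc $J$ of $\mathbb R/\mathbb Z$ and integer $h_0\ge1$,
$$\big|\mathbb P(X\bmod1\in J)-|J|\big|\le\frac C{h_0}+C\sum_{h=1}^{h_0}\frac{|\mathbb Ee^{2\pi\mathrm ihX}|}h.$$
For $X=\Sigma_n$ and $h_0=\lfloor S^{1/8}\rfloor$, the right side is $O(S^{-1/8})$.

Let $\vartheta=A(U_K)-A(\sqrt D)$. By (A.3) and the definition of $K$,
$$\sqrt D<U_K\le F(\sqrt D)\,(1+CS^{-1/25}),$$
so $0<\vartheta\le1+CS^{-1/25}$. Since $K-n$ is an integer, (A.6) and (A.7) show that the distribution function of $\vartheta$ is within $CS^{-1/25}$ of that of the uniform law on $[0,1]$.

This remains true after averaging over the history between $s_0$ and $t_{k_0}$. The randomised probability integral transform of $\vartheta$ is then an exactly uniform variable $\theta$ with $|\theta-\vartheta|\le CS^{-1/25}$.

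### A.5. The new state

By Lemma 1(2), $A(D^2)-A(\sqrt D)\le C/\log\log D$. For $C_*$ large, $\theta\ge\delta(D)$ therefore implies $U_K\ge D^2$. Assume this.

Each coordinate $j\ge3$ moves by at most 1 between times $s$ and $T$. Indeed, for $k<k_0$, (A.2) gives $\beta_{j,k}u_k\le3(\beta_{j,k}-\beta_{j,k+1})$, and these terms sum to at most $3/20$. The terms with $k_0\le k\le K$, and all the errors, sum to $o(1)$ by (A.4), (A.5) and $u_K\le e^{3\sqrt D}$.

Coordinates 1 and 2 move by $O(D)$ before round $t_K$. Applying (A.1) in that round, and measuring from $x_s[1]$, we find
$$x_T[2]=u_K+O(D),\qquad x_T[1]=-u_K+O(D),\qquad x_T[j]=O(D)\quad(j\ge3).$$
Since $u_K\ge0.45D^2$, the new ranking is $(2,\dots,m,1)$. The new depth satisfies $U_K/3\le D'\le2U_K$, the range is at most $3D'$, and $D'\ge\max(D_*,100\log T)$.

For $2\le j\le m-2$, the new gap at rank $j$ differs by at most 2 from the old gap at rank $j+1$, so it is at least $2j$. For $m\ge3$, the last gap is $u_K-O(D)\ge3D\ge2(m-1)$. Thus the filter is locked at time $T$.

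Finally, Lemma 1(2) gives $A(D')-A(D)=\vartheta+O(1/\log\log D)$. This proves (b). ∎

## Appendix B. Proof of Proposition 2

Let $w=(1,-1)^\top$ and put
$$z_t=w^\top x_t,\quad a_t=\sigma_t[1]\sigma_t[2],\quad V_t=2w^\top P_tw,\quad v_t=tV_ta_t,\quad\eta_t=v_ta_t,\quad L=\log t.$$
Then $d_t=|z_t|$, $a_t\asymp e^{-d_t}$ and $4q_-\le V_t\le Ct$. Since $H_t=a_tww^\top$, equation (1) gives
$$V_{t+1}=\frac{V_t}{1+\eta_t}+4q_{t+1}.$$

Call a round a *confirmation* if the favourite is observed, and a *surprise* otherwise. A confirmation increases $d$ by $(1+e^{-d})\eta/(1+\eta)$. A surprise moves $z$ towards zero, and possibly across it, by
$$J=(1+e^d)\frac\eta{1+\eta}=\frac{v\,\max_j\sigma[j]}{1+\eta}.$$
Almost surely, all late runs of confirmations have length $O(L^2)$.

It suffices to show that the event $\mathcal B=\{d_t<100L\text{ for all large }t\}$ is null. Below, $t$ is always large.

### B.1. Surprises at small depth cease

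On $\mathcal B$, every surprise has $J\le201L$. Considering the cases $\eta\ge1$ and $\eta<1$ shows that
$$e^d\le402L\qquad\text{or}\qquad v\le804L.\tag{B.1}$$
Call a surprise of the first kind *shallow*.

When $e^d=O(L)$ we have $\eta\to\infty$. A confirmation then adds between $1-o(1)$ and 2 to the depth. A surprise replaces the depth by $(1-o(1))(1+e^d)-d\ge d+1$.

If $L/4\le e^{d_t}\le402L$, eight confirmations followed by a surprise therefore produce a depth above $600L$. This pattern has conditional probability at least $\rho^9$. By Lévy's zero–one law, almost surely on $\mathcal B$ such states occur only finitely often.

A late shallow surprise thus has $e^d<L/4$. It leaves $d\le1+L/4$ and $V\le C$. During the following confirmations $V\le CL^2$, so each confirmation at a depth above $0.6L$ adds at most $CL^2t^{-0.2}$. The next surprise therefore has depth at most $0.6L+3$, and so $v\ge ct^{0.4}$.

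By (B.1), that surprise is again shallow, and its depth is larger by at least 1. Repeating this forever contradicts $e^d\le402L$. Hence all late surprises satisfy $v\le804L$.

### B.2. The remaining regime

In a confirmation, the update rules give $1/v_{t+1}\le(1+C\eta_t)/v_t=1/v_t+Ca_t$, and also $a_t\le e^2a_{t+1}\le Cv_{t+1}/t$. Induction backwards from the next surprise, over $O(L^2)$ rounds, gives $v_t\le900L$. Then $V_{t+1}\ge V_t-v_t^2/t+4q_-$. So, almost surely on $\mathcal B$, eventually
$$v_t\le900L,\qquad V_t\ge q_-t.\tag{B.2}$$

These bounds imply $a_t\le CL/t^2$, $\eta_t\le CL^2/t^2$ and $d_t\ge L$. Call a round a *reversal* if it changes the favourite. Any trajectory that eventually satisfies (B.2) has infinitely many reversals. Otherwise $\sum_t\eta_t<\infty$ would keep $d_t$ bounded. At a reversal, $v_t\ge J\ge d_t\ge L$.

Fix the observations. Let $\mathcal B_r$ be the event that round $r$ is a reversal and (B.2) holds for all $t\ge r$. It remains to prove $\mathbb P(\mathcal B_r)=0$ for all large $r$.

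### B.3. The remaining regime is unstable

Fix every $q_t$ except $q_r$, and let $\mathcal E$ be the set of values of $q_r$ for which $\mathcal B_r$ holds. Since $q_r$ has a density, by Fubini's theorem it suffices to show that $\mathcal E$ has Lebesgue measure zero.

Suppose instead that $q\in\mathcal E$ is a density point. Along its trajectory let $\chi_t$ be the indicator of a surprise, and put
$$\Lambda_t=\prod_{r<i<t}(1+\chi_iv_i).$$
There are infinitely many reversals, so $\Lambda_t\to\infty$.

Mark the trajectory of another value $q+h\in\mathcal E$ with tildes. Put $\Delta_t=\tilde z_t-z_t$ and $\Omega_t=|\tilde V_t-V_t|$. Changing $q_r$ changes $V_r$ but not $z_r$. Since round $r$ is a reversal, $\Delta_{r+1}$ is a smooth function of $h$ whose derivative at 0 has modulus at least $c(\log r)/r$. Also $\Omega_{r+1}\le4|h|$.

Let $R$ be a large constant, chosen independently of $r$. Let $n$ be a very late reversal, and $n'$ the last surprise before it. Since $q$ is a density point, we can choose $q+h\in\mathcal E$ so that $\Delta_{r+1}$ has the sign opposite to $z_n$ and
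$$R\le|\Delta_{r+1}|\Lambda_n\le2R,\qquad\frac{\Omega_{r+1}}r\le\frac{C|\Delta_{r+1}|}{\log r}.$$

Put $\lambda_t=\Delta_t/(\Delta_{r+1}\Lambda_t)$, so that $\lambda_{r+1}=1$. We claim that $|\lambda_t-1|\le1/2$ for $r<t\le n$. In proving this, constants may depend on $R$.

Suppose the claim holds up to some $t<n$. Then $|\Delta_t|\le3R$, so both trajectories have the same favourite. On the segment between their states, $v=v_t(1+O(|\Delta_t|+\Omega_t/t))$, and the update satisfies
$$\frac{\partial z_{t+1}}{\partial z_t}=1+\chi_tv+O(t^{-3/2}),\qquad\Big|\frac{\partial z_{t+1}}{\partial V_t}\Big|\le\frac{C(\chi_tv+t^{-3/2})}t,$$
$$0<\frac{\partial V_{t+1}}{\partial V_t}\le1,\qquad\Big|\frac{\partial V_{t+1}}{\partial z_t}\Big|\le Ct^{-1/2}.$$
The second line, applied at the earlier times, gives
$$\frac{\Omega_t}{t|\Delta_{r+1}|}\le\gamma_t:=\frac C{\log r}+C\sum_{r<i<t}i^{-3/2}\Lambda_i\le C\Lambda_t.$$
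The first line then gives
$$|\lambda_{t+1}-\lambda_t|\le C|\Delta_{r+1}|\Lambda_t\frac{\chi_tv_t}{1+\chi_tv_t}+C\gamma_t\Big(\frac1{\Lambda_t}-\frac1{\Lambda_{t+1}}\Big)+Ct^{-3/2}.$$

Sum the right side over $r<t<n$. By telescoping, the first terms contribute at most $C|\Delta_{r+1}|\Lambda_{n'}\le C/v_{n'}$. After exchanging the order of summation, the other terms contribute at most $C/\log r+Cr^{-1/2}$.

If $n'$ is a reversal, then $v_{n'}\ge\log r$. Otherwise $\log r\le v_n\le Cv_{n'}e^{v_{n'}}$. In both cases $v_{n'}\ge c\log\log r$. The total is therefore below $1/2$ for large $r$, which proves the claim.

At time $n$ the perturbed trajectory thus has the same favourite and a depth smaller by at least $R/2$. Both variances lie in $[q_-n,Cn]$, so
$$\tilde v_n\ge ce^{R/2}v_n\ge ce^{R/2}\log n,$$
with $c$ independent of $R$. For large $R$ this contradicts (B.2) for $q+h\in\mathcal E$. ∎
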